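# TRANSITION FROM POISSON TO GAUSSIAN ORTHOGONAL STATISTICS: A PARTICLE IN A BOX WITH A ROUGH RANDOM POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed operator $-\Delta+U+V$ in a three-dimensional rectangular box. Here $U$ is a separable, Hölder continuous Gaussian potential, and $V$ is a Gaussian field with Fourier amplitudes of order $\lambda|q|^{-s}$. For almost every box and almost every sample, we determine the local statistics of the high levels, averaged over energy only. They are Poisson if $s>1$ and GOE if $11/12<s<1$, for every $\lambda>0$. At $s=1$ they are the limiting statistics of critical Rosenzweig–Porter matrices with an explicit variance profile. The GOE result also holds for $U=0$.

## 1. INTRODUCTION

When an integrable quantum system is perturbed more and more strongly, its levels are expected to pass from Poisson to Wigner–Dyson statistics. The usual model of this passage is the Rosenzweig–Porter ensemble [1] of $N\times N$ matrices $A+\lambda N^{-\alpha}V$, with $A$ random diagonal and $V$ Gaussian. Kunz and Shapiro [2] studied the exponent $\alpha=1$, at which a matrix element is comparable to the level spacing. For complex $V$ they derived the two-point function stated by Pandey [3]. Poisson statistics just above this exponent and Wigner–Dyson statistics just below it have since been proved [4, 5].

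The ensemble is a substitute for the object of real interest, the spectrum of a single Hamiltonian. We show here that all three regimes occur for the Dirichlet operator

$$H=-\sum_{j=1}^3a_j\frac{\partial^2}{\partial x_j^2}+U+V\qquad\text{on }[0,\pi]^3. \tag{1.1}$$

After a change of scale, this describes a particle in a box with sides $\pi/\sqrt{a_j}$. Put $e(k)=\sum a_jk_j^2$, $h_0=1$, $h_m(x)=2\cos mx$, and $h_q(x)=\prod h_{q_j}(x_j)$ for $q\in\mathbb N_0^3$. The potentials are

$$U=\sum_{j=1}^3\sum_{m\ge1}m^{-3/4}g_{j,m}h_m(x_j),\qquad V=\lambda\sum_{q\ne0}2^{-\#q/2}\,e(q)^{-s/2}g_qh_q. \tag{1.2}$$

The $g$'s are independent standard Gaussians, and $\#q$ is the number of nonzero coordinates of $q$. The potential $U$ preserves separation of variables and plays the part of $A$. The field $V$ is $\lambda(-\Delta_{\rm Neumann})^{-s/2}$ applied to white noise. It is a distribution when $s\le3/2$, and is the Gaussian free field when $s=1$. For $s>1/2$, (1.1) is defined as a form sum.

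At wave number $K$ the level spacing is of order $K^{-1}$ and a typical element of $V$ is of order $K^{-s}$. Thus $s$ should play the part of $\alpha$.

Let $\mu_j$ be the eigenvalues of $H$, and let $\nu(E)=\frac\pi4(E/a_1a_2a_3)^{1/2}$ be the Weyl density. We say that $H$ *has statistics* $\mathcal P$ if, for $E$ uniform in $[0,T]$, the point process $\{\nu(E)(\mu_j-E)\}$ converges in law to $\mathcal P$ as $T\to\infty$. No average over the potential is taken.

To describe the critical case, let $S_+$ be the positive octant of the unit sphere with its uniform probability $d\theta$. Let $(x_i,\theta_i)$ be a Poisson process on $[-n,n]\times S_+$ with intensity $dx\,d\theta$. With independent standard Gaussians $g_{ij}=g_{ji}$, define

$$(M_n)_{ii}=x_i,\qquad (M_n)_{ij}=\Lambda\,\Psi(\theta_i,\theta_j)^{1/2}g_{ij},\qquad \Psi(\theta,\theta')=\frac18\sum_{\sigma\in\{\pm1\}^3}|\theta+\sigma\theta'|^{-2}. \tag{1.3}$$

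Products and squares of vectors are always taken coordinatewise.

**Theorem.** *For every $\Lambda>0$ the spectrum of $M_n-y$, with $y$ independent and uniform in $[-n/2,n/2]$, converges in law as $n\to\infty$ to a process $\mathrm{RP}_\Lambda$. Fix $\lambda>0$ and $s$. For almost every $a\in(0,\infty)^3$ and almost every $(U,V)$:*

*(a) if $s>1$, then $H$ has Poisson statistics of unit density;*

*(b) if $s=1$, then $H$ has statistics $\mathrm{RP}_\Lambda$, with $\Lambda=\pi\lambda/(4\sqrt{a_1a_2a_3})$;*

*(c) if $11/12<s<1$, then $H$ has the bulk GOE statistics of unit density.*

*Part (c) also holds for any fixed $U=\sum U_j(x_j)$ with bounded $U_j$. In cases (a) and (c), the empirical distribution of the unfolded spacings converges to the exponential law and to the GOE Gaudin–Mehta law, respectively.*

The bound $11/12$ comes from our method, and we do not expect it to be sharp. We identify $\mathrm{RP}_\Lambda$ but do not study its correlations. The theorem does not concern classical chaos, since the level repulsion comes from the roughness of $V$.

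On the integrable side, the Berry–Tabor conjecture [6] is known at the level of pair correlation for the empty three-dimensional box. Blomer and Li [7] treat almost all boxes, and Kim, Marklof and Welsh [8] treat Diophantine ones. Randomizing an integrable system to obtain Poisson statistics is an idea of Sinai, developed by Major [9]. The crossover in weakly disordered samples was studied in the physics literature by Altland and Gefen [10].

On the other side, certain one-dimensional random operators produce $\beta$-ensembles, with $\beta$ tuned by the coupling [11]. Valkó and Virág [12] obtained GOE statistics along sequences of long boxes. The recent paper [13] proves GOE universality for lattice Anderson models on growing tori, also by producing a deformed GOE in a spectral window and applying [5]. Moy [14] treats smoothed statistics of randomly perturbed Anosov systems. None of these works locates a Poisson-to-GOE transition for a fixed operator.

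Section 2 collects basic estimates, and Section 3 bounds the spreading of the eigenfunctions over the unperturbed modes. Section 4 proves (a) and (b). Section 5 proves (c), using a Schur complement as in the mean-field reduction of Bourgade, Erdős, Yau and Yin [15], and the theorem of Landon, Sosoe and Yau [5]. Matrix concentration [16] was applied to random potentials earlier in [17].

## 2. MATRIX ELEMENTS AND DENSITY OF STATES

We use normalized measure on the cube and the modes $\phi_k=\prod\sqrt2\sin k_jx_j$, $k\in\mathbb N^3$. Then

$$\langle\phi_k,h_q\phi_l\rangle=\prod_j\big(\mathbf 1\{q_j=|k_j-l_j|\}-\mathbf 1\{q_j=k_j+l_j\}\big). \tag{2.1}$$

We say that $q$ *links* $k$ and $l$ if this is nonzero. Each pair is linked by eight frequencies, all with $|q|\ge|k-l|$. Given $q$ and $k$, there are at most eight such $l$. One can have $q_j=0$ only if the modes *share a coordinate*, $k_j=l_j$. The element $U_{kl}$ vanishes unless $k$ and $l$ differ in at most one coordinate.

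Let $K$ be a large power of 2. **From now on $H$ and $V$ are multiplied by $K$**, so that the spacing is of order one. Write

$$H=D+X,\qquad D_k=K\big(e(k)+U_{kk}\big),\qquad X=V+\tilde U,$$

where $D$ is diagonal and $\tilde U$ is the off-diagonal part of $KU$. We choose $a$ at random, with a smooth density of compact support in $(0,\infty)^3$. We choose $E$ uniformly in $K^3I$, where $I\subset[1,4]$ is a fixed interval. The estimates of this section hold equally for any compact $I\subset(0,\infty)$. The density of states is $\rho=\nu(E/K)/K\asymp1$.

Outside Section 4, $U$ may be any separable potential with $\|U_j\|_\infty\le\log K$, and all estimates are uniform in $U$.

An event is *typical* if its probability is $1-O(K^{-c})$ for some $c>0$, and *overwhelming* if this holds for every $c$. The bound on $U$ is overwhelming for (1.2). We write $Y\prec Y'$ if $Y\le K^\varepsilon Y'$ is typical for each $\varepsilon>0$. Implied constants do not depend on $K$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Put

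$$\gamma=\max(0,2-2s),\qquad\Gamma=K^\gamma,\qquad\omega_y=(|D-E|+y)^{-1/2},\qquad G=(H-E)^{-1}.$$

We write $\omega=\omega_1$ and denote its entries by $\omega(k)$. The second moments $S_{kl}=\mathbb E_VX_{kl}^2$ satisfy

$$S_{kl}\lesssim K^2|k-l|^{-2s}+\tilde U_{kl}^2\quad(k\ne l),\qquad S_{kk}\lesssim K^2(\min_jk_j)^{-2s}. \tag{2.2}$$

Let $\mathcal B=\{k:\max k_j\le C_0K\}$, with $C_0$ so large that $D_k\ge10K^3$ outside $\mathcal B$.

We first bound the contribution of high modes. Let $V_L$ be the part of $V$ with $L\le|q|<2L$. Bernstein's inequality and a union bound on a grid give, overwhelmingly, $\|V_L\|_\infty\lesssim KL^{3/2-s}\log(KL)$ for all dyadic $L$. In $\omega_yV_L\omega_{K^3}$ the weights contribute $y^{-1/2}K^{-3/2}$. For $L>K$ they contribute a further factor $K/L$, because every nonzero element of $V_L$ has an index of size $\gtrsim L$. Summing over $L$, we get, simultaneously for all $E$,

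$$\|\omega_yX\omega_{K^3}\|\lesssim(\Gamma/y)^{1/2}\log^2K,\qquad1\le y\le K^3. \tag{2.3}$$

Direct summation of (2.2) gives

$$\sup_k\sum_{l\notin\mathcal B,\ l\ne k}S_{kl}\,\omega(l)^2\lesssim\Gamma. \tag{2.4}$$

Taking $y=K^3\to\infty$ in (2.3) shows that $V$ is almost surely form bounded with relative bound zero. Thus $H$ is well defined, has discrete spectrum and obeys Weyl's law. On the event (2.3) it has $O(K^3)$ levels below $5K^3$. Averaging over $E$, we find that $\|G\|\prec1$ and that the number of levels within a bounded distance of $E$ is $\prec1$.

For distinct $k,l\in\mathcal B$ we have $\int\omega(k)^2\omega(l)^2dE\lesssim\log K/(1+|D_k-D_l|)$. The random variable $D_k-D_l$ has density $O(1/(K|k^2-l^2|))$. Hence

$$\mathbb E\,\omega(k)^2\omega(l)^2\lesssim\frac{\log^2K}{K^4|k^2-l^2|}. \tag{2.5}$$

Since $|k^2-l^2|\ge|k_j-l_j|\,k_j$, it follows for $p\ne0$ that

$$\mathbb E\sum_{k:\ k,\,k+p\in\mathcal B}\omega(k)^2\omega(k+p)^2\lesssim\frac{\log^3K}{K^2|p|}. \tag{2.6}$$

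We use (2.6) for $V$, and (2.5) with $\sum_l\tilde U_{kl}^2\lesssim K^2\log^2K$ for $\tilde U$. On the diagonal we use $\mathbb E\,\omega(k)^2\lesssim K^{-3}\log K$. The result is

$$\mathbb E\Big[\sum_{k\ne l\in\mathcal B}S_{kl}\,\omega(k)^2\omega(l)^2+\sum_{k\in\mathcal B}(1+S_{kk}^{1/2})\,\omega(k)^2\Big]\le\Gamma K^{o(1)}. \tag{2.7}$$

For $0<\delta\le1/2$, the bound improves to $\Gamma^{1-\delta}K^{o(1)}$ if the first sum is restricted to pairs that share a coordinate or have $|k-l|\le2K^{1-\delta}$.

Two further facts about the unperturbed levels are proved in the Appendix.

**(A) Equidistribution.** *Let $0<\delta\le1/100$. Partition $\mathcal B$ into cubes $Q$ of side $\asymp K^{1-5\delta}$, and put $\bar Q=Q-[0,1]^3$. Take at most $K^{10\delta}$ intervals $J$ of lengths at least $K^{60\delta}$. Typically, for all $Q$ and $J$,*

$$\#\{k\in Q:D_k\in E+J\}=\operatorname{vol}\{x\in\bar Q:Ke(x)\in E+J\}+O(K^{-16\delta}|J|).$$

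*If $J\subset[-K,K]$, the volume may be replaced by $\rho_Q|J|$. Here $\rho_Q/\rho$ is the measure of the set of directions $\theta(x)=\sqrt a\,x/\sqrt{e(x)}\in S_+$ of the points of $\bar Q$ with $Ke(x)=E$.*

**(B) Absence of coincidences.** *Let $1\le w\le w'$ and $w^2w'\le K^{1-c}$. Let $P$ and $P'$ be the sets of modes with $|D_k-E|\le w$ and $|D_k-E|\le w'$. Typically:*

*(i) no mode of $P$ shares a coordinate with another mode of $P'$;*

*(ii) a frequency with $\#q=3$ that links a pair in $P$ links no other pair in $P'$ (pairs are unordered, and $k=l$ is allowed).*

*If $P'$ is instead centred at an independent copy $E'$ of $E$, both statements hold, and $P\cap P'=\emptyset$.*

We use the same letter for a set of modes and its projection.

Finally, for a smooth $f\ge0$ of compact support, put $\Phi_E(H)=\exp[-\operatorname{tr}f(\rho(H-E))]$. Let $M$ be self-adjoint on a subspace, with its resolvent extended by zero. Weyl's inequality for the eigenvalues of the two resolvents gives

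$$\|G-(M-E)^{-1}\|\prec K^{-c}\quad\Longrightarrow\quad|\Phi_E(H)-\Phi_E(M)|\prec K^{-c}. \tag{2.8}$$

Let $\mathcal L(f)$ be the Laplace functional of the claimed limit, and let $\langle\cdot\rangle$ denote the average over $E$ alone. We shall prove that typically

$$\langle\Phi_E(H)\rangle=\mathcal L(f)+o(1). \tag{2.9}$$

This is enough. Apply the Borel–Cantelli lemma along $K=2^m$, for countably many $f$, countably many densities of $a$, and all rational $I$. Weyl's law gives tightness, so $H$ has the claimed statistics. The same is true if $E$ is weighted by $\nu(E)$.

For the spacings, let $\xi_j$ be the levels unfolded by Weyl's law. Convergence of the probability of an empty interval gives convergence of $T^{-1}\sum_{\xi_j\le T}(\xi_{j+1}-\xi_j-r)_+$ for each $r>0$. These functions are convex in $r$, so their derivatives converge. Since $\#\{\xi_j\le T\}\sim T$, this is the stated convergence of the spacing law.

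## 3. THE SPREADING WIDTH

We show that **the eigenfunctions near $E$ are built from modes within a distance of about $\Gamma$**:

$$\big\|\omega^{-1}|G|^{1/2}\big\|^2\prec\Gamma. \tag{3.1}$$

The operator $\omega_yX\omega_y$ need not have small norm, because of resonant pairs of neighbouring modes. We treat these as a perturbation of small rank.

For a symmetric matrix $B$ with eigenvalues $b_j$, put

$$\mathcal N(B)=\sum_j\min(1,b_j^2)=\min_{B_1}\big(\operatorname{rank}B_1+\|B-B_1\|_2^2\big).$$

Then $\mathcal N(B+B')\le2\mathcal N(B)+2\mathcal N(B')$. For $t\le1$, the spectral theorem splits $B$ into a part of rank at most $t^{-2}\mathcal N(B)$ and a part of norm at most $t$. The second part has $\|\cdot\|_2^2\le\mathcal N(B)$.

We work on the event (2.3), and take a dyadic $y$ with $\Gamma\log^5K\le y\le K^3/4$. By (2.7), the block $B$ of $\omega_yX\omega_y$ on $\mathcal B$ has $\mathbb E\,\mathcal N(B)\le\Gamma K^{o(1)}$. For its diagonal we have used $\min(1,x^2)\le|x|$. Split $B$ with $t=1/4$, and add the entries outside the block to the second part. This gives

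$$\omega_yX\omega_y=B_1+B_2,\qquad\|B_2\|\le\tfrac12,\qquad\mathbb E\big[\operatorname{rank}B_1+y\|\omega_yB_2\|_2^2\big]\le\Gamma K^{o(1)}. \tag{3.2}$$

The off-diagonal entries outside the block are bounded using (2.4), $y\omega_y^4\le\omega^2$ and $\mathbb E\,y\operatorname{tr}\omega_y^4\lesssim1$. The diagonal ones contribute $O(1/K)$.

Let $z=E+iy$ and $Z=(D-z)\omega_y^2$, so that $\|Z^{-1}\|\le\sqrt2$. The resolvent $(H-z)^{-1}$ differs from $\omega_y(Z+B_2)^{-1}\omega_y$ by an operator of norm at most $2/y$ and rank at most $\operatorname{rank}B_1$. The resolvent identity now gives

$$y^2\|(H-z)^{-1}-(D-z)^{-1}\|_2^2\lesssim\operatorname{rank}B_1+y\|\omega_yB_2\|_2^2. \tag{3.3}$$

For an eigenpair $(\mu_j,\psi_j)$, put $t_j(y)=\|\mathbf 1\{|D-\mu_j|\ge y/2\}\psi_j\|^2$. Evaluating (3.3) in the bases $\psi_j$ and $\phi_k$, we see that its left side is $\gtrsim\sum_{|\mu_j-E|\le y}t_j(y)$. Integration over $E\in[K^3/4,5K^3]$ yields

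$$\mathbb E\sum_{K^3/2\le\mu_j\le9K^3/2}t_j(y)\le K^{3+o(1)}\Gamma/y.$$

On the other hand,

$$\big\|\mathbf 1\{|D-E|\ge y\}|G|^{1/2}\big\|^2\le\frac2y+(1+\|G\|)\sum_{|\mu_j-E|\le y/2}\frac{t_j(y)}{1+|\mu_j-E|}.$$

The last sum has expectation at most $K^{o(1)}\Gamma/y$. Multiplying by $y$ and summing over the dyadic values proves (3.1) for the modes in $\mathcal B$.

Let $\Pi$ project on the remaining modes, and put $\Omega=\omega_{K^3}$. As forms, $|H-E|\lesssim\Omega^{-2}$, and $H-E\gtrsim\Omega^{-2}$ on the range of $\Pi$. For $\psi=|G|^{1/2}\varphi$, (2.3) therefore gives

$$\|\Omega^{-1}\Pi\psi\|^2\lesssim\langle\Pi\psi,(H-E)\psi\rangle-\langle\Pi\psi,X(1-\Pi)\psi\rangle\lesssim\|\Omega^{-1}\Pi\psi\|\big(\|\varphi\|+\Gamma^{1/2}\log^2K\,\|\psi\|\big).$$

This completes the proof of (3.1).

We record a consequence for $\Gamma=1$. Let $L$ be a finite set of modes and $M$ a symmetric matrix on $L$. Suppose that $J$ maps the range of $L$ into the form domain, with $LJ=L$ and $(H-E)J=(M-E)+\Delta$. Then

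$$\|\omega\Delta\omega\|+\|(1-L)\omega\|\prec K^{-c}\quad\Longrightarrow\quad\|G-(M-E)^{-1}\|\prec K^{-c}. \tag{3.4}$$

Indeed, $LGL(M-E)=L-LG\Delta$, and $\|\omega^{-1}G\omega^{-1}\|\prec1$ by (3.1). Thus

$$(M-E)^{-1}=\omega\,(1-\omega^{-1}LG\Delta\omega)^{-1}\omega^{-1}LGL$$

differs from $LGL$ by $\prec K^{-c}$. The same is true of $G$.

## 4. WEAK AND CRITICAL COUPLING

Let $s\ge1$, so that $\Gamma=1$, and let $U$ be given by (1.2). If $s>1$, put $\Lambda=0$. Take $\delta=10^{-3}$ and $K^\kappa\le n\le K^{2\kappa}$, where $\kappa=10^{-5}$ if $s=1$ and $\kappa=10^{-5}\min(1,s-1)$ otherwise. We shall couple $H$ with $M_n$.

Choose $y$ uniformly in $[-n/2,n/2]$. The *window* is the set of energies $E-y/\rho+[-n,n]/\rho$.

**The modes in the window.** Let the *pool* consist of the modes with

$$\min_jk_j\ge K^{1-\delta},\qquad|Ke(k)-E|\le K^{1/4+2\delta}.$$

Let $P$ be the set of pool modes whose $D_k$ lies in the window. Typically no other mode lies there. Those violating the first condition have expected number $O(nK^{-\delta})$ in the window. For the others, the shift

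$$KU_{kk}=-K\sum_j(2k_j)^{-3/4}g_{j,2k_j}$$

has standard deviation between $cK^{1/4}$ and $CK^{1/4+\delta}$, and Gaussian tails apply.

By (B) with $U=0$, typically no two pool modes share a coordinate. Given $a,E,y$, the events $\{k\in P\}$ are then independent, with probabilities $O(nK^{-1/4})$.

Apply (A) with $U=0$ to intervals of length $K^{1/4-\delta}$. Within a cube, the variance of the shift changes by a factor $1+O(K^{-4\delta})$. Hence the expected counts $|P\cap Q|$ equal $2n\rho_Q/\rho$, with total error $O(nK^{-\delta})$.

Couple each Bernoulli variable of mean $p$ with a Poisson variable, at cost $p^2$. We find that the directions $\theta(k)$, $k\in P$, typically lie within $O(K^{-5\delta})$ of the points $\theta_k$ of a Poisson process of intensity $2n\,d\theta$. By first moments and Poisson tails, these points typically have the following properties:

- there are at most $3n$ of them, with mutual distances at least $n^{-2}$, and $\sum_{k\ne l}\Psi(\theta_k,\theta_l)\prec n^2$;
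- every cap of radius $r$ contains $O((1+nr^2)\log K)$ of them;
- the *clusters* formed by joining points closer than $n^{-9/16}$ have at most ten points.

From here on, energies are measured in units of $1/\rho$ from the centre of the window. Thus $E=y$, and the positions $x_k=D_k$, $k\in P$, lie in $[-n,n]$.

Let $\mathcal F$ be generated by $a$, the original energy, $y$, $P$, the $\theta_k$, and all coefficients of $U$ except $g_{1,2k_1}$, $k\in P$. Given $\mathcal F$, the $x_k$ are independent Gaussians conditioned to lie in $[-n,n]$. Their densities are typically constant up to a factor $1+O(K^{-1/5})$. At a cost $O(K^{-c})$ in total variation, we may take them to be exactly uniform.

Let $V_P$ be the off-diagonal part of $PVP$. By (B), its entries are independent up to symmetry. If $s=1$, their variances are $\Lambda^2\Psi(\theta_k,\theta_l)(1+O(n^2K^{-5\delta}))$. If $s>1$, they are $O(n^4K^{1-s})$. In both cases $V_P$ differs in norm by $\prec n^{-1}$ from the off-diagonal matrix in (1.3), built from the same normalized Gaussians.

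**Removal of the window variables.** Define $H^\circ=D^\circ+X^\circ$ by two changes. Reset the $g_{1,2k_1}$ so that all $x_k$ vanish, and set to zero the $g_q$ that occur in $V_P$. Then

$$H=H^\circ+\operatorname{diag}(x_k)+V_P+\Delta_1,\qquad\|\Delta_1\|\prec n^4.$$

By (B) with $w=w'=K^{1/4}$, the compression of $\Delta_1$ to that larger window vanishes. Therefore

$$\|\omega\Delta_1\omega\|\prec n^4K^{-1/8}. \tag{4.1}$$

For the same reason, $D^\circ$ and $D$ give comparable weights outside $P$. The sums in (2.4) and (2.7) also remain $\prec1$ for $X^\circ$. In the estimates below, $S_{kl}$ denotes the second moments of $X^\circ$, and the weights outside $P$ are those of $D^\circ$. These quantities are $\mathcal F$-measurable.

For $k\in P$, put $\Gamma_k=\sum_{l\notin P}S_{kl}\omega(l)^2$. Since $\omega^2\gtrsim1/n$ on $P$, we have $\sum_k\Gamma_k\prec n$. Remove from $P$ every cluster containing a mode with $\Gamma_k>n^{1/4}$ or $\min k_j<Kn^{-1/4}$, and call what remains $P_0$. Then $|P\setminus P_0|\prec n^{3/4}$. The bound on caps gives

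$$\sum_{k\in P\setminus P_0,\ l\in P_0}\Psi(\theta_k,\theta_l)\prec n^{15/8},\qquad\sup_{l\notin P}m_l\prec n^{1/4},\quad\text{where }m_l=\omega(l)^2\sum_{k\in P_0}S_{kl}. \tag{4.2}$$

For the second bound, only $O(\log K)$ modes of $P_0$ lie within $Kn^{-9/16}$ of $l$ or share a coordinate with it. Each contributes at most $n^{1/4}$. The others contribute $\prec n^{-1}n^{9/8}$ in total.

Let $L=\{k\in P_0:|x_k|\le n-\sqrt n\}$, and put

$$R=(1-P)(D^\circ-E)^{-1},\qquad J=L-RX^\circ L,\qquad Y_k=(X^\circ RX^\circ)_{kk}-X^\circ_{kk}.$$

Gaussian hypercontractivity [18] gives $\max_{k\in P_0}|Y_k|\prec n^{1/4}$.

Define $x_k'=x_k-Y_k$ modulo $2n$ for $k\in P_0$, and $x_k'=x_k$ for the other $k\in P$. Given $\mathcal F$, the $Y_k$ are independent of the positions and of $V_P$. Hence **the $x_k'$ are again independent and uniform in $[-n,n]$**, and are independent of $V_P$. The points $(x_k',\theta_k)$ and the Gaussians of $V_P$ thus define a matrix $M_n$ with the law (1.3). Put $M=LM_nL$.

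**The residual.** Since $(D^\circ-E)R=1-P$, we have $(H-E)J=(M-E)+\Delta$, where

$$\Delta=(P-L)V_PL-(X^\circ RX^\circ)^{\rm off}L+\Delta_1J+\Delta_2,\qquad\|\Delta_2\|\prec n^{-1}. \tag{4.3}$$

The third term is negligible by (4.1) and $\|\omega^{-1}J\omega\|\prec n^{1/2}$. For the first two terms we average $\|\omega\,\cdot\,\omega\|_2^2$ over $V$ and the positions. The mean of $\omega(k)^2$, $k\in P$, is $O(n^{-1}\log K)$. The range $|x_k|>n-\sqrt n$ contributes $O(n^{-3/2})$ to this mean. By (4.2), the first term gives $\prec n^{-1/8}+n^{-1/2}$.

In the sum $(X^\circ RX^\circ)_{k'k}=\sum_lX^\circ_{k'l}R_lX^\circ_{lk}$, each term shares a Gaussian variable with only $O(1)$ others. Thus

$$\operatorname{Var}(X^\circ RX^\circ)_{k'k}\lesssim\sum_{l\notin P}S_{k'l}S_{lk}\,\omega(l)^4. \tag{4.4}$$

If $k$ and $k'$ share no coordinate, the squared mean obeys the same bound. In that case the separable potential does not contribute, and only $O(1)$ modes $l$ are linked to both by the same frequency.

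Let $\beta_l=\omega(l)^2\sum_{k'}S_{lk'}\omega(k')^2$, with $\omega(k')^2$ replaced by $1/n$ on $P$. By (2.4) and (2.7), $\sum_{l\in\mathcal B\setminus P}\beta_l\prec1$ and $\sup_{l\notin\mathcal B}\beta_l\prec1/K$. The terms (4.4) therefore contribute $\prec n^{-1}\sum_lm_l\beta_l\prec n^{-3/4}$.

It remains to bound the means when $k'\ne k$ shares a coordinate with $k\in P_0$. Then $\omega(k')^2\lesssim K^{-1/4}$. The part of the mean due to $V$ has $\ell^1$ norm $O(\Gamma_k)$ in $k'$. The part due to the separable potential has $\ell^2$ norm $\prec n^{1/4}$, because changing one coordinate of $k$ changes $D_k$ by $\gtrsim K^2n^{-1/4}$. These terms contribute $\prec n^2K^{-1/4}$.

Altogether, $\|\omega\Delta\omega\|\prec n^{-1/16}$. Typically no mode of $P\setminus P_0$ falls within $n^{1/8}$ of $E$, so $\|(1-L)\omega\|\lesssim n^{-1/16}$. By (3.4), $\|G-(M-E)^{-1}\|\prec n^{-1/16}$.

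The same argument compares $M_n$ with $M$, using weights built from the $x_k'$. The proof of (3.1) applies to $M_n$, with energy range $n$ and no high modes. The input (2.7) comes from averaging over positions and from $\sum\Psi\prec n^2$. We take $J=L$, so the residual is $(P-L)M_nL$. It is bounded exactly as the first term of (4.3). By (2.8),

$$|\Phi_E(H)-\Phi_E(M_n)|\prec n^{-1/16}. \tag{4.5}$$

**Passage to the limit.** Let $\mathcal L_n(f)$ be the Laplace functional of the spectrum of $M_n-y$. Our estimates are uniform for bounded $\lambda$. We may therefore let $\lambda$ depend on $a$ so that $\Lambda$ is a given constant. Then (4.5) gives

$$\mathcal L_n(f)=\mathbb E\,\Phi_E(H)+O(K^{-c})\qquad\text{for all }n\in[K^\kappa,K^{2\kappa}].$$

These ranges overlap and $\sum_KK^{-c}<\infty$, so $\mathcal L_n(f)$ converges, uniformly for bounded $\Lambda$. The processes have intensity at most 2 and are therefore tight. Hence **the limit $\mathrm{RP}_\Lambda$ exists**. For $\Lambda=0$ it is the Poisson process.

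Finally, carry out the construction at two independent energies $E,E'$, removing the variables of both windows from $H^\circ$. By the last part of (B), the two pools share no coordinate and the two matrices $V_P$ share no variable. The variables of one window contribute only to $\Delta_1$ at the other. Given $a$, the two resulting copies of $(M_n,y)$ are therefore independent, and (4.5) holds for both. Hence

$$\mathbb E\big(\langle\Phi_E(H)\rangle-\mathcal L_n(f)\big)^2=O(K^{-c}).$$

This proves (2.9), and with it parts (a) and (b).

## 5. STRONG COUPLING

Let $11/12<s<1$, so that $0<\gamma<1/6$. Put

$$\delta=\frac{\min(\gamma,1-6\gamma)}{100},\quad b=\frac{\gamma\delta}{10},\quad d=\frac b{100},\qquad w=\Gamma K^b,\quad w'=\Gamma^4K^\delta,\quad\tau=\Gamma K^{-d}.$$

Then (B) applies. Let $P,P'$ be as there, and let $F=1-P$. We apply (A) to a grid of intervals of length $y_0\asymp\Gamma K^{-\delta}$ tiling $[-2w,2w]$, with $\pm w$ among the endpoints. We also apply it to $[-y,y]$ for dyadic $w\le y\lesssim K^3$. In particular, $N=|P|\asymp w$.

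**Reduction to a deformed GOE.** Split $V=V^>+V^<$ into independent Gaussian potentials. The coefficient of $h_q$ in $V^>$ is given the variance

$$v(q)=\tfrac18\lambda^2K^2e(q)^{-s}\chi(|q|/K^{1-\delta}).$$

Here $\chi$ is Lipschitz with values in $[0,1]$, vanishes on $[0,1]$, and equals 1 on $[2,\infty)$. The variance of $V^>_{kl}$ is

$$S^>_{kl}=\sum_\sigma v(k+\sigma l)\lesssim\hat S_{kl}:=K^2(K^{1-\delta}+|k-l|)^{-2s}\le\Gamma K^{2\delta}.$$

For $|q|\asymp K$ we have $v(q)\asymp\Gamma\gg\tau$. We can thus write the coefficient as $\sqrt\tau(g_q'+g_q'')$ plus an independent remainder, with independent standard Gaussians $g_q',g_q''$. Define

$$W=\sqrt\tau\sum_{\{k,l\}\subset P,\ k\ne l}g'_{k+l}h_{k+l}+\sqrt\tau\sum_{k\in P}(g'_{2k}+g''_{2k})h_{2k},$$

with $W=0$ if (B) fails. Given $a$ and $E$, the operator $H'=H-W$ is independent of $W$.

By (B), **$W_0=PWP$ is a GOE matrix** with off-diagonal variance $\tau$, and $W_1=W-W_0$ satisfies $P'W_1P'=0$. Also $\|W\|+\|W_1\|\prec\sqrt\tau\,w$. From (3.1) and $\|G\|\prec1$ we obtain

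$$\big\||G|^{1/2}W_1|G|^{1/2}\big\|\prec\sqrt\tau\,w\,(\Gamma/w')^{1/2}\le K^{b-\delta/2},\qquad\|G-PGP\|\prec K^{-b/2}. \tag{5.1}$$

Introduce the Schur complement

$$A=PH'P-PH'F\,\big(F(H'-E)F\big)^{-1}FH'P.$$

It typically exists and has norm at most $K^C$. Indeed, as $E$ varies, $FH'F$ runs through $O(K^3)$ operators, each with $O(K^3)$ levels below $5K^3$. So $E$ is typically at distance at least $K^{-4}$ from the spectrum of $FH'F$. The form bound (2.3) then gives the claim.

Now $(A+W_0-E)^{-1}=P(H-W_1-E)^{-1}P$. By (5.1) and (2.8),

$$|\Phi_E(H)-\Phi_E(A+W_0)|\prec K^{-b/2}. \tag{5.2}$$

**Density of states of $A$.** Consider $z=x+i\eta$ with $|x-E|\le w/2$ and $\Gamma K^{-2d}\le\eta\le10N$. We claim that typically, for all such $z$,

$$\operatorname{Im}\operatorname{tr}(A-z)^{-1}\asymp1,\qquad\text{and}\qquad\operatorname{tr}(A-z)^{-1}=i\pi\rho+o(1)\ \text{ if }|z-E|\le\Gamma. \tag{5.3}$$

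Put $u=\Gamma K^d$ and $\hat\omega=(|D-x|+u)^{-1/2}$. Then $\hat\omega\lesssim K^{b/2}\omega_w$ everywhere, and $\hat\omega\asymp\omega_w$ on $F$. Write

$$H'=D+V^>-W_0+X^<,\qquad X^<=V^<+\tilde U-W_1.$$

First consider $X^<$. By the improved form of (2.7), the block of $\omega_w(V^<+\tilde U)\omega_w$ on $\mathcal B$ has $\mathcal N\prec\Gamma K^{-10b}$. Outside this block, the proof of (2.3) gains a factor $K^{-\delta/2}$. This is because the frequencies of $V^<$ satisfy $|q|\le2K^{1-\delta}$ or lie in coordinate planes. Also $\|\omega_wW_1\omega_w\|\prec1/\Gamma$. Splitting with $t=K^{-2b}$, we typically have

$$X^<=X_1+X_2,\qquad\operatorname{rank}X_1\le\Gamma K^{-b},\qquad\|\hat\omega X_2\hat\omega\|\lesssim K^{-b}\ \text{ for all }x. \tag{5.4}$$

Next consider $V^>$. By (A), for $r\ge K^{1-\delta}$ and $y\ge u$, a ball of radius $r$ contains $O(y\min(1,r^2/K^2))$ modes of $\mathcal B$ with $|D_l-x|\le y$. Sum dyadically in $r$ and $y$, and treat the high modes as in (2.4). Since $s<1$, this gives

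$$\sup_k\sum_l\hat S_{kl}\,\hat\omega(l)^2\lesssim\Gamma\log K. \tag{5.5}$$

For symmetric $m\times m$ matrices $B_q$, one has [16]

$$\mathbb P\Big(\Big\|\sum g_qB_q\Big\|\ge t\Big)\le2m\exp\Big(-t^2\big/2\Big\|\sum B_q^2\Big\|\Big).$$

For the block of $\hat\omega V^>\hat\omega$ on $\mathcal B$, (2.1) gives $\|\sum B_q^2\|\le8\sup_k\hat\omega(k)^2\sum_lS^>_{kl}\hat\omega(l)^2$. The other entries are covered by (2.3). The same argument applies with $\omega_w$, and to $W_0$. Taking $x$ in a grid of step $u$, we obtain overwhelmingly, for all $x$,

$$\|\hat\omega V^>\hat\omega\|+\|\hat\omega W_0\hat\omega\|\le K^{-d/3},\qquad\|F\hat\omega V^>\hat\omega F\|\le K^{-b/3}. \tag{5.6}$$

Removing $X_1$ changes the Schur complement by a matrix of rank at most $\operatorname{rank}X_1$. After this removal, the $F$ block of $\hat\omega(H'-E)\hat\omega$ is a diagonal operator with bounded inverse, plus $O(K^{-b/3})$. Let $R=F(D-E)^{-1}$ and $Y=PV^>RV^>P$. The new Schur complement is then

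$$P(D+V^>)P-W_0-Y,$$

up to an error of norm $O(K^{-b/3})$ after conjugation by $\hat\omega$.

Write $Y=\operatorname{diag}(Y_k)+Y'$, where $Y_k=\sum_lS^>_{kl}R_l=O(\Gamma\log K)$. Distinct modes of $P$ share no coordinate. The argument for (4.4) and the bound (5.5) therefore give

$$\mathbb E_V\|\hat\omega Y'\hat\omega\|_2^2\lesssim\sum_lR_l^2\,(\Gamma\log K)^2\lesssim\Gamma K^{-b}\log^2K.$$

By hypercontractivity, overwhelmingly $\|\hat\omega Y'\hat\omega\|_2^2\le\Gamma K^{-3b/4}$ for all $x$. Split this matrix with $t=K^{-b/4}$, and set

$$A_0=\operatorname{diag}(D_k-Y_k)+PV^>P-W_0.$$

We have shown that $\hat\omega(A-A_0)\hat\omega$ is the sum of two symmetric matrices, one of rank $O(\Gamma K^{-b/4})$ and one of norm $O(K^{-b/4})$.

Let $\mathcal G=(A_0-z)^{-1}$. Since $\|\hat\omega(A_0-PDP)\hat\omega\|=o(1)$, a Neumann series bounds $\hat\omega^{-1}\mathcal G\hat\omega^{-1}$ by a constant when $\eta\ge u$. For $\eta<u$, expand $\mathcal G$ twice about $x+iu$ by the resolvent identity, keeping $\mathcal G$ in the middle. In all cases,

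$$\|\hat\omega^{-1}\mathcal G\hat\omega^{-1}\|\lesssim1+u/\eta\lesssim K^{3d}. \tag{5.7}$$

A symmetric perturbation of rank $r$ changes the trace of the resolvent by $O(r/\eta)$. Moreover $\operatorname{tr}P\hat\omega^2\lesssim\log K$. Consequently

$$|\operatorname{tr}(A-z)^{-1}-\operatorname{tr}\mathcal G|\lesssim K^{6d-b/4}\log K=o(1). \tag{5.8}$$

By (B), the entries of $A_0$ are independent Gaussians, up to symmetry. For numbers $|c_l|\le1$, the Poincaré inequality gives

$$\operatorname{Var}\sum_lc_l\mathcal G_{ll}\lesssim\Gamma K^{2\delta}N\eta^{-4}\lesssim K^{3\delta}\Gamma^{-2}. \tag{5.9}$$

Chebyshev's inequality on a grid of step $y_0$ shows that typically $\operatorname{tr}\mathcal G=\mathbb E_V\operatorname{tr}\mathcal G+o(1)$ for all $z$. Gaussian integration by parts, together with (5.9) and $\sum_l|\mathcal G_{kl}|^2\le\eta^{-2}$, gives

$$(D_k-z-\Sigma_k)\,\mathbb E_V\mathcal G_{kk}=1+O(K^{4\delta}/\Gamma),\qquad\Sigma_k=Y_k+\sum_{l\in P}(S^>_{kl}-\tau)\,\mathbb E_V\mathcal G_{ll}.$$

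There is no need to solve this equation. We have $\operatorname{Im}\Sigma_k\ge0$. By (5.5) and (5.7), $|\Sigma_k|\lesssim\Gamma K^{3d}\log K=o(w)$. If $k,k'$ lie in the same cube $Q$, then $|S^>_{kl}-S^>_{k'l}|\lesssim K^{-4\delta}\hat S_{kl}$, and hence $|\Sigma_k-\Sigma_{k'}|\le y_0$.

Choose one such value $\Sigma_Q$ in each cube, with $\Sigma_Q=0$ if $Q\cap P$ is empty. By (A),

$$\mathbb E_V\operatorname{tr}\mathcal G=\sum_Q\rho_Q\int_{E-w}^{E+w}\frac{d\xi}{\xi-z-\Sigma_Q}+O\Big(\frac{wy_0}{\eta^2}+\frac{wK^{-\delta}}\eta\Big).$$

The error is $o(1)$. Each integral has imaginary part $\asymp1$, and equals $i\pi+o(1)$ when $|z-E|\le\Gamma$. Since $\sum\rho_Q=\rho$, this and (5.8) prove (5.3).

**Local statistics.** We use the following result [5, Definition 2.1 and Theorem 2.2].

*Let $B$ be a deterministic real symmetric $N\times N$ matrix with $\|B\|\le N^C$, and put $m(\zeta)=N^{-1}\operatorname{tr}(B-\zeta)^{-1}$. Suppose that $\operatorname{Im}m\asymp1$ for $|\operatorname{Re}\zeta|\le r$ and $g\le\operatorname{Im}\zeta\le10$, where $N^{c-1}\le g\le N^{-c}$ and $r\le N^{-c}$. Add a GOE matrix with off-diagonal variance $t/N$, where $gN^c\le t\le N^{-c}r^2$. Then the correlation functions at $0$, rescaled by $N\rho_t$, converge to those of the GOE. Here $\pi\rho_t=\operatorname{Im}m_t(i0)$, and $m_t(\zeta)$ is the unique solution of $m_t=m(\zeta+tm_t)$ in the upper half-plane.*

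By (5.3), this applies to $B=(A-E)/N$, with $g=\Gamma K^{-2d}/N$, $r=K^{-b/4}$ and $t=\tau/N$. On the disc $|\zeta-i\pi\rho t|\le\pi\rho t/2$ we have $m=i\pi\rho+o(1)$. Rouché's theorem then gives $\rho_t=\rho+o(1)$.

The GOE process is determined by its correlation functions. The convergence is uniform over the matrices $A$ in question, since it holds along every sequence of them. Let $\mathsf E_E$ denote integration over the Gaussian variables in $W=W(E)$. By (5.2), typically

$$\mathsf E_E\Phi_E(H)=\mathcal L(f)+o(1). \tag{5.10}$$

It remains to remove this integration. Let $E'$ be an independent copy of $E$. By the last part of (B), the compression of $W(E)$ to the window $P'$ at $E'$ typically vanishes. The first estimate of (5.1) and (2.8) then give

$$|\Phi_{E'}(H)-\Phi_{E'}(H-W(E))|\prec K^{-c}.$$

Hence $(1-\mathsf E_E)\Phi_{E'}(H)$ has $L^1$ norm $O(K^{-c'})$.

The operators $\mathsf E_E$ and $\mathsf E_{E'}$ are commuting orthogonal projections. Therefore

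$$\mathbb E\big\langle(1-\mathsf E_E)\Phi_E\big\rangle^2=\mathbb E\big[(1-\mathsf E_{E'})\Phi_E\cdot(1-\mathsf E_E)\Phi_{E'}\big]=O(K^{-c'}).$$

With (5.10), this proves (2.9) for each bounded separable $U$. Fubini's theorem covers the random $U$ of (1.2). **This proves part (c).**

## Appendix

**Proof of (A).** Let $y=|J|$. We show that the difference between the count and the volume has mean square at most $(y+y^2/K)K^{o(1)}$. Chebyshev's inequality and a union bound over the $O(K^{25\delta})$ pairs $(Q,J)$ then give the first assertion.

With $k=\lceil x\rceil$, this difference is

$$\int_{\bar Q}\big[\mathbf 1_J(D_k-E)-\mathbf 1_J(Ke(x)-E)\big]dx.$$

Square it, calling the second variable $x'$ and putting $l=\lceil x'\rceil$. Integrate over all $E$ and average over $a$. The integrand becomes an alternating sum of four values of

$$T(p,t)=\mathbb E_a\big(y-K|a\cdot p+t|\big)_+,$$

at arguments within $O(K)$ of $(k^2-l^2,0)$. Since $a$ has a smooth density,

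$$|T|\lesssim\frac{y^2}{K|p|},\qquad|\nabla T|\lesssim\frac{y^2}{K|p|^2}.$$

In one coordinate, $O(K+M\log K)$ pairs satisfy $|k_j^2-l_j^2|\le M$, and $O(M\log K)$ of them have $k_j\ne l_j$. If one or both variables are continuous and $M\lesssim K$, the corresponding measure is $O(M\log(K^2/M))$.

For $|k^2-l^2|\ge CK$, the alternating sum is $O(y^2/|k^2-l^2|^2)$. These pairs contribute at most $y^2K^{2+o(1)}$. For the remaining pairs we bound the four terms separately. The purely discrete terms with $k=l$ give $O(yK^3)$, and all the others give at most $y^2K^{1+o(1)}$. Dividing by $K^3$ proves the bound.

Finally, a change of $E$ by at most $K$ dilates the energy surface by $1+O(K^{-2})$. A slab of width $h$ contains a fraction $O(h)$ of the unit sphere. Hence $\rho_Q$ changes by $O(K^{-2})$, which proves the second assertion.

**Proof of (B).** Sum (2.6) over the $p$ with a zero coordinate. This shows that (i) fails with probability at most $ww'K^{-1+o(1)}$.

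For (ii), write $\langle p,p'\rangle=\sum a_jp_jp_j'$. If $q$ links $k$ and $l$, there is $m\in\mathbb Z^3$ with $2k=|q+m|$ and $2l=|q-m|$, coordinatewise. Then

$$e(k)-e(l)=\langle q,m\rangle,\qquad2e(k)+2e(l)=e(q)+e(m).$$

A second pair corresponds to some $m'\ne\pm m$. Put $\alpha=m+m'$ and $\beta=m-m'$. If the two pairs lie in $P$ and $P'$, then $\langle q,m\rangle$ and $\langle q,m'\rangle$ lie in prescribed intervals of lengths $O(w/K)$ and $O(w'/K)$. Moreover

$$|\langle q,\alpha\rangle|+|\langle q,\beta\rangle|+|\langle\alpha,\beta\rangle|\lesssim\log K.$$

We show that the expected number of such triples $(q,\alpha,\beta)$ is at most $ww'K^{2+o(1)}$. Let $q_*\le q_{**}$ be the two smallest coordinates of $q$.

If $|\alpha||\beta|\le\log^2K$, one of the two interval conditions has probability $O(w'/(Kq_*))$. These triples contribute at most $w'K^{1+o(1)}$.

Otherwise $|\alpha\times\beta|\gtrsim|\alpha||\beta|$, and the two conditions together have probability

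$$\lesssim\frac{ww'}{K^2\,|qm\times qm'|}\lesssim\frac{ww'}{K^2q_*q_{**}|\alpha||\beta|}.$$

The triples with $|q||\alpha|\le\log^2K$ then contribute at most $ww'K^{o(1)}$.

For the rest, fix $q$ and $\alpha$. The vector $\beta$ lies within $O(\log K)$ of the line with direction $((q\times\alpha)_j/a_j)_j$. This direction is Lipschitz in $a$ and homogeneous of degree zero. Also $a$ lies within $O(\log K/|\alpha|)$ of a fixed plane through the origin. Hence at most $r^2(1+r/|\alpha|)K^{o(1)}$ vectors $\beta$ with $|\beta|\le r$ can occur for any value of $a$.

It follows that $\sum_{\alpha,\beta}(|\alpha||\beta|)^{-1}\le K^{3+o(1)}$. Since $\sum_q(q_*q_{**})^{-1}\le K^{1+o(1)}$, the expected number of triples is as claimed. For each triple, $E$ must lie within $w$ of $D_k$, which has probability $O(w/K^3)$. Thus (ii) fails with probability at most $w^2w'K^{-1+o(1)}$.

For independent energies, note that $|P|\prec w$. Only $O(|P|K^2)$ modes of $\mathcal B$ share a coordinate with a mode of $P$. Each of the $O(|P|^2)$ frequencies in (ii) links $O(K^2\log K)$ pairs in $\mathcal B$ with $\langle q,m'\rangle=O(\log K)$. A given mode lies within $w'$ of $E'$ with probability $O(w'/K^3)$. A union bound completes the proof.
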